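\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amssymb,amsmath}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hm}{\widehat{\mu}}
\allowdisplaybreaks

\title{\LARGE \bf Distributed Bandits: Link Failures Replace the Exploration Bonus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether agents who share rewards over unreliable links need an exploration bonus at all. A group of $K$ agents faces a multi-armed bandit for $T$ steps on a complete graph whose links work independently with probability $p$. After trying each option once, every agent chooses the option with the best average reward it has seen. We prove that lost messages supply the exploration, in an amount set by $\gamma=(1-p)/p$. For a fixed number of options, the worst-case group regret is $K+\sqrt{KT}+\sqrt K\,T\min\{K,T\}^{-\gamma}$ up to logarithms. Hence, if at least a third of the messages are lost, greedy agents match a central planner up to the horizon $K^{2\gamma}$. For reward gaps of order $K^{-1/2}$ and $T=K^\alpha$, we find a sharp transition at $p^*=\min\{1/2,1/(1+\alpha)\}$. At $p^*$, with Gaussian rewards, the group attains the centralized Lai--Robbins bound with its exact constant. Less reliable links cost an explicit constant factor, and more reliable links cost an explicit power of $T$.
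\end{abstract}

\section{Introduction}

Groups that learn from shared experience, whether robots or foraging animals, rarely communicate perfectly. A lost message is usually counted as a cost, because its recipient has less data. It also has a second effect. Agents who have lost different messages hold different opinions, and so they try different things.

The multi-armed bandit problem is the standard model in which such variety has value \cite{LS}. An agent chooses repeatedly among options with unknown mean rewards, and its regret is the loss relative to always choosing the best one. The paper \cite{LR} determined the smallest possible coefficient of $\log T$ in the regret. Upper Confidence Bound (UCB) algorithms achieve logarithmic regret by adding an exploration bonus to each empirical mean \cite{ACF}. The greedy rule, which has no bonus, abandons the best option with positive probability \cite{BHSS}.

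The papers \cite{KJG,MKR,WPAJR,BLM} studied groups of bandit agents on reliable networks. Madhushani and Leonard \cite{ML} considered a $d$-regular graph on which each agent sends only its latest reward and each link works with probability $p$. They proposed a UCB algorithm that uses the number of agents and the reward variances, and stated a regret bound that improves with $p$. The paper \cite{MDLP} treated link failures on general graphs. In all of these works exploration is built into the algorithm.

The papers \cite{BG,Z,IMSW} considered myopic agents who see only part of the history. In particular, the simulations of \cite{Z} suggested that a group can be more reliable when it is less connected. In statistics, the means of random half-samples have long been used to measure uncertainty \cite{H}. The paper \cite{EK} used this idea in a heuristic version of Thompson sampling, which keeps many estimates and updates each with probability $1/2$. It observed that too few estimates cause too little exploration, and left the analysis open.

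Our starting point is that the network of \cite{ML} carries out this subsampling without being asked to. We therefore delete the bonus from the algorithm of \cite{ML} and ask how well the group performs. We answer the question on the complete graph, where perfect links would give all agents the same data, so that any variety is due to link failures. The resulting rule has no parameters, and at the right failure rate it is asymptotically as good as any central planner.

Section~\ref{sec:problem} describes the model and Section~\ref{sec:alg} the sampling rule. Section~\ref{sec:analysis} determines the worst-case regret. Section~\ref{sec:small} gives the exact constants and the optimal link probability, and Section~\ref{sec:compare} compares the results with earlier guarantees. Section~\ref{sec:discussion} considers other failure models and graphs, and Section~\ref{sec:conclusion} concludes.

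\section{Problem Formulation}\label{sec:problem}

There are $K\ge2$ agents, $N\ge2$ options and $T\ge N$ time steps. Option $i$ has mean reward $\mu_i\in[0,1]$ and standard deviation $\sigma_i\in(0,1]$. The subscript $*$ denotes an optimal option, and $\Delta_i=\mu_*-\mu_i$. Agent $k$ chooses option $\varphi^k_t$ at step $t$. Let $n_i(t)$ be the number of samples of option $i$ taken by the whole group in the first $t$ steps. The group regret is
\[
R(T)=\sum_{i=1}^N\Delta_i\,n_i(T).
\]

The communication graph is complete. Let $\mathbb I^t_{k,j}=1$ if agent $k$ receives the choice and reward of agent $j$ at step $t$, and $\mathbb I^t_{k,j}=0$ otherwise. We have $\mathbb I^t_{k,k}=1$, and $\P(\mathbb I^t_{k,j}=1)=p\in(0,1)$ for $k\ne j$. Nothing is relayed or sent again. The pairs $(\mathbb I^t_{k,j},\mathbb I^t_{j,k})$ are independent across edges and steps, and independent of the rewards. The two directions of an edge may have any joint law, so both undirected and directed failures are covered. We write
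\[
\gamma=\frac{1-p}{p},\qquad L=\min\{K,T\}.
\]

\section{Algorithm}\label{sec:alg}

Let $\hm^k_i(t)$ be the average of all rewards of option $i$ that agent $k$ has obtained or received in the first $t$ steps.

\begin{assumption}
\normalfont
Each sample of option $i$ is a fresh independent copy of $\mu_i+\sigma_iZ$, where $\E Z=0$, $\E Z^2=1$ and $\E e^{\lambda Z}\le e^{\kappa^2\lambda^2/2}$ for all real $\lambda$. The law of $Z$ may depend on $i$.
\end{assumption}

\begin{definition}[Sampling Rule]\label{def:rule}
At step $t\le N$ every agent chooses option $t$. For $t\ge N$,
\[
\varphi^k_{t+1}=\arg\max_i\ \hm^k_i(t),
\]
with ties broken in favor of the smallest index.
\end{definition}

The rule uses none of $K$, $T$, $p$ and $\sigma_i$. To see why it might explore, suppose the group has taken $n$ samples of option $i$. An agent sees a random fraction $p$ of them, so its estimate differs from the pooled mean by an error of variance about $\gamma\sigma_i^2/n$. At $p=1/2$ this is the posterior variance used by Thompson sampling. However, the errors persist over time, they influence which samples are taken, and agents never lose their own samples. The analysis must account for all three effects.

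\section{Performance Analysis}\label{sec:analysis}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and $\kappa$ and may change from line to line. Times $t$ satisfy $N\le t\le T$.

We split the suboptimal choices into two kinds. For $\varepsilon>0$ let
\begin{align*}
U(\varepsilon)&=\#\{(k,t):t<T,\ \max_j\hm^k_j(t)<\mu_*-3\varepsilon\},\\
W_i(\varepsilon)&=\#\{(k,t):t<T,\ \varphi^k_{t+1}=i,\ \hm^k_i(t)\ge\mu_i+\varepsilon\}.
\end{align*}
For any set $I$ of options with gaps larger than $3\varepsilon$, Definition~\ref{def:rule} gives
\begin{equation}\label{eq:split}
\sum_{i\in I}(n_i(T)-K)\le U(\varepsilon)+\sum_{i\in I}W_i(\Delta_i-3\varepsilon).
\end{equation}
Since $n_i(N)=K$ and $n_i$ grows by at most $K$ per step, for all $m\ge0$ we also have
\begin{equation}\label{eq:count}
\#\{(k,t):t<T,\ \varphi^k_{t+1}=i,\ n_i(t)\le m\}\le m.
\end{equation}

Fix an option $i$ and number its samples $s=1,2,\dots$ by step, and within a step by agent. Let $Z_s$ be the noise of sample $s$, and let $B^k_s$ indicate that agent $k$ sees it. After step $T$, extend the list by fictitious samples that belong to no agent and have independent noises and Bernoulli$(p)$ indicators. Put
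\[
S_n=\sum_{s\le n}Z_s,\qquad D^k_n=\sum_{s\le n}(B^k_s-p)Z_s,\qquad V^k_n=\sum_{s\le n}B^k_s .
\]
When $n_i(t)=n$,
\begin{equation}\label{eq:estimate}
\frac{\hm^k_i(t)-\mu_i}{\sigma_i}=\frac{pS_n+D^k_n}{V^k_n}.
\end{equation}

Given a set $A$ of agents and $k\in A$, let $\widetilde B^k_s$ be a fresh Bernoulli$(p)$ variable if sample $s$ was taken by a member of $A$, and let $\widetilde B^k_s=B^k_s$ otherwise. Define $\widetilde D^k_n=\sum_{s\le n}(\widetilde B^k_s-p)Z_s$. Then \emph{the variables $Z_s$ and $\widetilde B^k_s$, for $s\ge1$ and $k\in A$, are mutually independent}. Indeed, the choices at each step are determined by earlier steps. Each retained indicator belongs to an edge with exactly one end in $A$, and no edge is used twice in one step.

The indicators of a sample can be revealed before its noise. So if $b_s$ is a function of $s$, $B^k_s$ and $\widetilde B^k_s$, Ville's inequality for the exponential supermartingale gives
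\begin{equation}\label{eq:martingale}
\P\Big(\exists n:\ \sum_{s\le n}b_s^2\le v,\ \Big|\sum_{s\le n}b_sZ_s\Big|\ge x\Big)\le2e^{-x^2/(2\kappa^2v)}.
\end{equation}

First, we bound the error of a single agent.

\begin{lemma}\label{lem:single}
Fix $i$, $k$, $m>0$ and $\theta\in(0,1]$, and let $c_0=p/(4\kappa^2)$.

(a) The probability that $|\hm^k_i(t)-\mu_i|\ge\sigma_i\theta$ at some $t$ with $n_i(t)\ge m$ is at most $2e^{-c_0m\theta^2}$.

(b) Let $\eta\in(0,1/3)$, and let $\theta$ be small enough in terms of $\eta,p,\kappa$. The probability that $\hm^k_i(t)\ge\mu_i+\sigma_i\theta$ at some $t$ with $n_i(t)\ge m$ and $S_{n_i(t)}\le\eta\theta n_i(t)$ is at most $e^{-(1-3\eta)m\theta^2/(2\gamma)}$.
\end{lemma}

\begin{proof}
Condition on the earlier steps and on $(Z_{s'},B^k_{s'})_{s'<s}$. Then $B^k_s$ is Bernoulli$(q)$ with $q\in\{p,1\}$ and is independent of $Z_s$. If the conditional mean of $e^{Y_s}$ is always at most $e^{-a}$, where $a>0$, Ville's inequality gives
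\begin{equation}\label{eq:ville}
\P\Big(\exists n\ge m:\ \sum_{s\le n}Y_s\ge0\Big)\le e^{-am}.
\end{equation}
For (a) take $Y_s=\theta\kappa^{-2}B^k_s(\pm Z_s-\theta)$. As $\kappa\ge1$, the conditional mean of $e^{Y_s}$ is at most $1-q+qe^{-\theta^2/(2\kappa^2)}\le e^{-c_0\theta^2}$.

For (b) take $Y_s=\frac{\theta}{1-p}\big((B^k_s-p)Z_s-\theta B^k_s+p\eta\theta\big)$. By \eqref{eq:estimate}, the event in (b) implies the event in \eqref{eq:ville}. By Taylor expansion, the logarithm of the conditional mean of $e^{Y_s}$ is
\[
\theta^2\Big(\frac\eta\gamma-\frac1{2\gamma}\Big)+O(\theta^3)\quad\text{if }q=p,\qquad
\theta^2\Big(\frac\eta\gamma-\frac1\gamma-\frac12\Big)+O(\theta^3)\quad\text{if }q=1 .
\]
Both are at most $-(1-3\eta)\theta^2/(2\gamma)$ for small $\theta$.
\end{proof}

Since $\sigma_i\le1$, part (a) and \eqref{eq:count} give, for $\varepsilon\le1$ and every $m>0$,
\begin{equation}\label{eq:W}
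\E W_i(\varepsilon)\le m+2KTe^{-c_0m\varepsilon^2}.
\end{equation}

Second, we record tail estimates with the exact Gaussian exponent. Call $n$ \emph{regular} if $\max_{s\le n}|Z_s|\le n^{1/10}$ and $|n^{-1}\sum_{s\le n}Z_s^2-1|\le n^{-1/4}$. By a union bound and Bernstein's inequality, $n$ fails to be regular with probability at most $Ce^{-cn^{1/5}}$.

\begin{lemma}\label{lem:tails}
Let $K$ be large enough, $m\ge K$ an integer, and $1\le x\le\log K$.

(a) $\P(\exists n\in[m,2m]:S_n\le-x\sqrt n)\le Cx^2e^{-x^2/2}$.

(b) $\P(S_K\le-x\sqrt K,\ K\text{ is regular})\ge cx^{-1}e^{-x^2/2}$.

(c) On the event that $m$ is regular,
\[
cx^{-1}e^{-x^2/2}\le\P\big(\widetilde D^k_m\ge x\sqrt{p(1-p)m}\ \big|\ Z_1,\dots,Z_m\big)\le Ce^{-x^2/2}.
\]
\end{lemma}

\begin{proof}
For (a), cover $[m,2m]$ by $\lceil x^2\rceil$ intervals $[v,(1+x^{-2})v]$ with $v\ge m$. Apply Doob's inequality to $e^{-\lambda S_n}$ with $\lambda=x/\sqrt v$. Each interval contributes at most $\exp\big(-x^2+(1+x^{-2})v(\lambda^2/2+C\lambda^3)\big)\le Ce^{-x^2/2}$.

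For (b) and (c) we use Cram\'er's theorem under Bernstein's condition \cite[Ch.~3]{SS}. Suppose the $Y_s$ are independent and centered, their variances sum to one, and $\E|Y_s|^l\le l!\,b^{l-2}\E Y_s^2$ for all $l\ge3$. If $x\ge0$ and $b(1+x)^3$ is below an absolute constant, then $\P(\sum Y_s\ge x)$ is within a factor $2$ of the standard normal tail at $x$.

In (b) this applies with $b=CK^{-1/2}$, and the probability that $K$ is not regular is negligible. In (c) it applies conditionally with $b=Cm^{-2/5}$. Normalizing by the conditional variance multiplies $x$ by $1+O(m^{-1/4})$, which changes the normal tail by a bounded factor.
\end{proof}

Third, we show that link failures keep a supply of optimistic agents at all times, whichever agents do the sampling. For $y\ge1$, let $\rho(y)$ be the largest integer $r\ge0$ with $r^6e^r\le y$. Let $r_0$ be a large enough integer depending on $p$ and $\kappa$.

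\begin{lemma}\label{lem:spread}
Fix an option $i$ and integers $m\ge K$ and $r_0\le r\le\rho(K)$. With probability at least $1-Ce^{-cr^2}$, at every time $t$ with $n=n_i(t)\in[m,2m]$, at least $r^{-4}e^{-r}K$ agents satisfy
\begin{equation}\label{eq:spread}
\frac{\hm^k_i(t)-\mu_i}{\sigma_i}\ge\frac{S_n}{n}+\sqrt{\frac{2\gamma r}{n}} .
\end{equation}
\end{lemma}

\begin{proof}
Put $J=r^3$, $h=\sqrt{m/r}$ and $u=r^{-4}e^{-r}K\ge r^2$. Partition the agents into $J$ fixed sets of size at least $K/(2J)$. Call a set \emph{light} if its members take at most $2m/J$ of the first $2m$ samples. At least one set is light. Cover the integers of $[m,2m]$ by at most $J+1$ subintervals of length at most $m/J$ with integer endpoints.

Fix one set $A$ and one subinterval, with left endpoint $a$. We show that, outside an event of probability $Ce^{-cr^2}$, the conclusion holds on this subinterval if $A$ is light. A union bound over the sets and subintervals then proves the lemma.

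Call $k\in A$ \emph{high} if $\widetilde D^k_a\ge\sqrt{2rp(1-p)a}+3h$. Given the noises, these events are independent. If $a$ is regular, each has probability at least $cr^{-1/2}e^{-r}$, by Lemma~\ref{lem:tails}(c) with $x=\sqrt{2r}+O(r^{-1/2})$. The conditional mean number of high agents is then at least $4u$. By Chernoff's bound, at least $2u$ agents are high, except with probability $e^{-u/2}+Ce^{-cK^{1/5}}\le Ce^{-cr^2}$.

Call $k\in A$ \emph{erratic} if $A$ is light and, for some $n$ in the subinterval,
\[
|D^k_n-\widetilde D^k_a|>h\qquad\text{or}\qquad|V^k_n-pn|>3m/J .
\]
We have $D^k_n-\widetilde D^k_a=\sum_{s\le n}b_sZ_s$, with $b_s=B^k_s-\widetilde B^k_s$ for $s\le a$ and $b_s=B^k_s-p$ for $s>a$. If $A$ is light, then $\sum_{s\le n}b_s^2\le3m/J$ and $|V^k_n-\sum_{s\le n}\widetilde B^k_s|\le2m/J$. By \eqref{eq:martingale} and Hoeffding's maximal inequality, $k$ is erratic with probability at most $2e^{-r^2/(6\kappa^2)}+2e^{-m/J^2}$. Here $m/J^2\ge e^r$. By Markov's inequality, fewer than $u$ agents are erratic, except with probability $Ce^{-cr^2}$.

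By \eqref{eq:martingale} again, except with probability $2e^{-cr^2}$, we have $|S_n|\le r\sqrt m/2$ for all $n\le2m$. The right side $\theta$ of \eqref{eq:spread} then satisfies $|\theta|\le r/\sqrt m$. If $A$ is light, an agent that is high and not erratic has
\[
D^k_n\ge\sqrt{2rp(1-p)a}+2h\ge\sqrt{2rp(1-p)n}+h\ge p\sqrt{2\gamma rn}+\theta(V^k_n-pn).
\]
This says that $pS_n+D^k_n\ge\theta V^k_n$, which is \eqref{eq:spread}. There are at least $u$ such agents.
\end{proof}

Lemmas~\ref{lem:tails}(a) and~\ref{lem:spread} suggest that the fraction of agents who are optimistic about the best option falls to $e^{-r}$ with probability about $e^{-\gamma r}$. Recovery then takes about $e^r$ times as long as usual. The next lemma makes this precise. The idea of charging regret to the inverse frequency of optimism comes from the analysis of Thompson sampling \cite{AG}; see also \cite[Thm.~4.5]{BHSS}.

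\begin{lemma}\label{lem:U}
Let $0<\varepsilon\le1$, and put
\[
w=\min\{1,\varepsilon\sqrt K\},\quad H=\frac{N\log(2N)}{\varepsilon^2},\quad \Lambda=\log\Big(e+\frac HK\Big),\quad g(r)=r^8e^{-\gamma r-w\sqrt{2\gamma r}} .
\]
For every integer $r_0\le r\le\rho(K)$,
\begin{align}
\P\big(U(\varepsilon)>CHr^6e^r\big)&\le C\Lambda r^{-6}g(r),\label{eq:Utail}\\
\E U(\varepsilon)&\le C\Lambda\Big(H+H\sum_{l=1}^{r-1}e^lg(l)+KTg(r)\Big).\label{eq:Umean}
\end{align}
\end{lemma}

\begin{proof}
Let $M_r=(r^2+\log N)/(c_0\varepsilon^2)$. Let $F_r$ be the set of agents $k$ such that $|\hm^k_j(t)-\mu_j|\ge\varepsilon$ for some $j$ and $t$ with $n_j(t)\ge M_r$. By Lemma~\ref{lem:single}(a), $\E|F_r|\le2Ke^{-r^2}$. Let $G_r$ be the event that
\begin{itemize}
\item $|F_r|\le Ke^{-3r}$, and
\item whenever $n_*(t)<M_r$, at least $r^{-4}e^{-r}K$ agents have $\hm^k_*(t)\ge\mu_*-\varepsilon$.
\end{itemize}
The range $[K,M_r)$ is covered by at most $Cr\Lambda$ blocks $[2^jK,2^{j+1}K]$. On each block apply Lemma~\ref{lem:spread}, and Lemma~\ref{lem:tails}(a) with $x=\sqrt{2\gamma r}+w$. Outside the exceptional events, the right side of \eqref{eq:spread} is at least $-w/\sqrt n\ge-\varepsilon$. Together with Markov's inequality for $|F_r|$, this gives $\P(G_r^c)\le C\Lambda r^{-6}g(r)$.

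Call a time $t<T$ \emph{$r$-early} if every option $j$ with $\Delta_j\le2\varepsilon$ has $n_j(t)<M_r$. These times form an initial segment, whose length $\tau_r$ is nondecreasing in $r$. At an $r$-early time, consider an agent outside $F_r$ with $\hm^k_*(t)\ge\mu_*-\varepsilon$. It chooses an option $j$ with $\hm^k_j(t)\ge\mu_*-\varepsilon$. This option has $n_j(t)<M_r$, since otherwise $\Delta_j<2\varepsilon$ and the time would not be $r$-early. On $G_r$ there are at least $r^{-4}e^{-r}K/2$ such agents. Hence \eqref{eq:count} gives
\[
K\tau_r\le2r^4e^rNM_r\le CHr^6e^r .
\]

At a time that is not $r$-early, every agent outside $F_r$ has an estimate above $\mu_*-3\varepsilon$. Also $Ke^{-3\rho(K)}<1$, so $F_{\rho(K)}$ is empty on $G_{\rho(K)}$. Thus, if $G_l$ holds for all $r\le l\le\rho(K)$,
\[
U(\varepsilon)\le K\tau_r+\sum_{l=r}^{\rho(K)-1}Ke^{-3l}\tau_{l+1}\le CHr^6e^r .
\]
Summing $\P(G_l^c)$ over these $l$ proves \eqref{eq:Utail}. To obtain \eqref{eq:Umean}, split the range of $U(\varepsilon)\le KT$ at the thresholds in \eqref{eq:Utail} for $r_0,\dots,r$.
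\end{proof}

Fourth, we show that the exponent $\gamma$ cannot be improved.

\begin{lemma}\label{lem:abandon}
Suppose $0<\Delta_j\le\sigma_*\delta/\sqrt K$ for all $j\ne*$, where $\delta\le\delta_0$. If $L$ is large enough, then
\[
\P\big(n_*(T)\le2K\big)\ge L^{-\gamma}(\log L)^{-C}e^{-C\delta\sqrt{\log L}} .
\]
Here the constants, and the required size of $L$, may also depend on $N$, $\sigma_*$ and $\delta_0$.
\end{lemma}

\begin{proof}
Put $r=\log L+4\log\log L$, $\beta=r^{-3}$ and $x=\sqrt{2\gamma r}+\delta+2/(p\sqrt r)$. Consider the event that, for the optimal option, $K$ is regular and $S_K\le-x\sqrt K$. By Lemma~\ref{lem:tails}(b), its probability is at least twice the claimed bound, for a suitable $C$.

Condition on values of $Z_1,\dots,Z_K$ in this event. This fixes only the rewards of one of the first $N$ steps. So Lemma~\ref{lem:single}(a) still holds for the other options, and \eqref{eq:martingale} still holds for sums over $s>K$. It suffices to show that $n_*(T)\le(1+\beta)K$ with conditional probability at least $1/2$.

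Take $A=\{k\}$. Except with probability $Ce^{-cr^2}$, for all $n\in[K,(1+\beta)K]$ and $\theta\in[0,r/\sqrt K]$,
\begin{equation}\label{eq:frozen}
\sum_{s\le n}B^k_s(Z_s+\theta)\le pS_K+\widetilde D^k_K+pK\theta+\sqrt{K/r}.
\end{equation}
Indeed, there are three error terms, each at most $\frac13\sqrt{K/r}$. The agent's own initial sample contributes at most $K^{1/10}$. The sum $\sum_{K<s\le n}B^k_sZ_s$ is controlled by \eqref{eq:martingale} with $v=\beta K$. Finally, $V^k_n\le pK+3\beta K$ by Hoeffding's inequality.

Define
\[
\theta_1=\frac{\delta+r^{-1/2}}{\sqrt K},\qquad\theta_2=\theta_1+\sqrt{\frac{\gamma r}{2K}},\qquad y_1=\mu_*-\sigma_*\theta_1,\qquad y_2=\mu_*-\sigma_*\theta_2 .
\]
Call a time $t$ \emph{quiet} if $n_*(t)\le(1+\beta)K$. When \eqref{eq:frozen} holds, $\hm^k_*(t)\ge y_1$ at a quiet time forces $\widetilde D^k_K\ge\sqrt{2rp(1-p)K}$. Likewise, $\hm^k_*(t)\ge y_2$ forces $\widetilde D^k_K\ge\frac12\sqrt{2rp(1-p)K}$. By Lemma~\ref{lem:tails}(c), these have probabilities at most $Ce^{-r}$ and $Ce^{-r/4}$. Moreover, for $j\ne*$,
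\[
y_1\le\mu_j-\sigma_*/\sqrt{rK},\qquad y_2\le\mu_j-\sigma_*\sqrt{\gamma r/(2K)} .
\]

Let $E_1$ be the set of agents that have $\hm^k_*(t)\ge y_1$ at some quiet time, or $\hm^k_j(t)\le y_1$ for some $j\ne*$ and $t$ with $n_j(t)\ge r^3K$. Let $E_2$ be the set of agents that have $\hm^k_*(t)\ge y_2$ at some quiet time, or $\hm^k_j(t)\le y_2$ for some $j\ne*$ and $t$. The estimates above, Lemma~\ref{lem:single}(a) and Markov's inequality show that, with probability at least $1/2$,
\[
|E_1|\le CKe^{-r}=\frac{CK}{L\log^4L},\qquad|E_2|\le CKe^{-cr}.
\]

After a quiet time, only agents in $E_2$ can choose the optimal option. At a quiet time $t\ge Nr^3+2$, some $j\ne*$ has $n_j(t)\ge r^3K$, so only agents in $E_1$ can choose it. The number of optimal choices that follow quiet times is therefore at most $(Nr^3+2)|E_2|+T|E_1|$.

The first term is $o(\beta K)$. If $T\le K$, the second is at most $CK/\log^4L=o(\beta K)$. If $T>K$, then $|E_1|<1$ and the second term vanishes. Hence $n_*$ never exceeds $(1+\beta)K$.
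\end{proof}

These lemmas determine the worst-case regret.

\begin{theorem}\label{thm:worst}
Let all agents follow Definition~\ref{def:rule}.

(a) For every instance, with $\ell=\log(KT)$,
\[
\E R(T)\le K\sum_i\Delta_i+C\ell^C\left(\sqrt{NKT}+\frac{\sqrt K\,T}{\min\{K,T/N\}^{\gamma}}\right).
\]

(b) Fix $N$, and let the constants depend on it. For all large $L$, some instance with unit-variance Gaussian rewards has
\[
\E R(T)\ge c\left(K+\sqrt{KT}+\frac{\sqrt K\,T}{L^{\gamma}(\log L)^C}\right).
\]
\end{theorem}

\begin{proof}
(a) Let $\varepsilon_0=\sqrt{N/(KT)}$. Options with $\Delta_i\le8\varepsilon_0$ contribute at most $8\sqrt{NKT}$. Divide the others into at most $C\ell$ classes $4\varepsilon<\Delta_i\le8\varepsilon$, where $\varepsilon=2^j\varepsilon_0\le1/4$. By \eqref{eq:split}, a class contributes at most $8\varepsilon\big(U(\varepsilon)+\sum_iW_i(\varepsilon)\big)$ after step $N$. By \eqref{eq:W} with $m=\ell/(c_0\varepsilon^2)$,
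\[
\varepsilon\sum_i\E W_i(\varepsilon)\le CN\ell/\varepsilon\le C\ell\sqrt{NKT}.
\]

Let $\varepsilon_1=\sqrt{\ell/(c_0K)}$. If $\varepsilon\ge\varepsilon_1$, Lemma~\ref{lem:single}(a) for the optimal option, with $m=K$, gives $\E U(\varepsilon)\le2$. Otherwise put $y=\min\{K,(\varepsilon/\varepsilon_0)^2\}$ and apply \eqref{eq:Umean} with $r=\rho(y)$. We have $\Lambda\le C\ell$, $y/(C\ell^6)\le e^r\le y$ and $Ny/\varepsilon^2\le KT$. Therefore
\[
\E U(\varepsilon)\le C\ell^C\big(N/\varepsilon^2+KTy^{-\gamma}\big).
\]
If $\rho(y)<r_0$, then $y\le C$, and the same bound follows from $U(\varepsilon)\le KT$. Finally,
\[
\varepsilon KTy^{-\gamma}\le\varepsilon K^{1-\gamma}T+\varepsilon KT(\varepsilon/\varepsilon_0)^{-2\gamma}.
\]
Each term is monotone in $\varepsilon$, and evaluating it at $\varepsilon_0$ and $\varepsilon_1$ gives the claim.

(b) It is enough to obtain each term on some instance. A gap of $1$ costs $K$ during the first $N$ steps. The term $\sqrt{KT}$ is the minimax lower bound for $KT$ samples \cite[Thm.~15.2]{LS}. For the last term, give all suboptimal options the gap $\Delta=(K\log L)^{-1/2}$ and apply Lemma~\ref{lem:abandon} with $\delta=(\log L)^{-1/2}$. On its event, $R(T)\ge\Delta K(T-2)$.
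\end{proof}

\begin{remark}
A central planner who sees all rewards also has worst-case regret of order at least $K+\sqrt{KT}$, since its first $K$ choices are blind. Fix $N$ and ignore logarithms. If $p\le2/3$, the greedy group matches the planner exactly for the horizons $T\le K^{2\gamma}$. This range is $T\le K^2$ for $p=1/2$ and $T\le K^{18}$ for $p=1/10$. If $p>2/3$, the group is already worse by a power of $K$ at $T=K$.
\end{remark}

\subsection{Small Reward Gaps}\label{sec:small}

The initial samples resolve gaps that are much larger than $K^{-1/2}$. We now consider gaps of exactly this order, a weak-signal scaling in the spirit of \cite{KW}. Fix $N$, the $\sigma_i$, and numbers $h_1,\dots,h_N$ with a unique maximum. Set
\begin{equation}\label{eq:local}
\mu_i=\frac12+\frac{h_i}{\sqrt K},\qquad\Gamma=\sum_{i\ne*}\frac{2\sigma_i^2}{\Delta_i}.
\end{equation}
Thus $\Gamma$ is the Lai--Robbins coefficient for Gaussian rewards, and it has order $\sqrt K$. Constants in this subsection may depend on the fixed quantities.

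\begin{theorem}\label{thm:local}
Under \eqref{eq:local}, let $K,T\to\infty$ at any relative rate. Then $R(T)/(\gamma\Gamma\log L)\to1$ in probability, and
\[
\max\Big\{(1-o(1))\gamma\Gamma\log L,\ \sqrt K\,TL^{-\gamma-o(1)}\Big\}\le\E R(T)\le(1+o(1))\gamma\Gamma\log L+\sqrt K\,TL^{-\gamma}.
\]
\end{theorem}

\begin{proof}
Fix a small $\eta>0$ and put $\varepsilon=\eta/\sqrt K$. Implicit constants may depend on $\eta$.

\emph{Upper bounds.} In Lemma~\ref{lem:U} we have $w=\eta$, $H=O(K)$ and $\Lambda=O(1)$. By \eqref{eq:Utail}, $U(\varepsilon)/K$ is bounded in probability. The factor $e^{-\eta\sqrt{2\gamma r}}$ decays faster than any power of $r$. So for $r=\rho(L)$ we have $g(r)=o(L^{-\gamma})$ and $\sum_{l<r}e^lg(l)=O(1)+o(L^{1-\gamma})$. By \eqref{eq:Umean},
\begin{equation}\label{eq:Ulocal}
\E U(\varepsilon)=O(K)+o(KTL^{-\gamma}).
\end{equation}

Fix $i\ne*$, and put $\theta=(\Delta_i-3\varepsilon)/\sigma_i$ and $a=(1-3\eta)\theta^2/(2\gamma)$. Then $\theta\to0$ and $1/a=O(K)$. Let $\nu$ be the largest $n$ with $S_n>\eta\theta n$, or $0$ if there is none. By \eqref{eq:ville}, $\P(\nu\ge m)\le e^{-m\eta^2\theta^2/(2\kappa^2)}$, so $\E\nu=O(K)$.

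Let $F(m)$ be the set of agents for which the event of Lemma~\ref{lem:single}(b) occurs. Then $\E|F(m)|\le Ke^{-am}$. By \eqref{eq:count}, for all $m>0$,
\[
W_i(\Delta_i-3\varepsilon)\le\nu+m+T|F(m)| .
\]
If $T\le K$, take $m=(\log T)/a$, so that the last term has mean at most $K$. If $T>K$, take the least positive integer $m$ for which $F(m)$ is empty. It satisfies $\E(m-(\log K)/a)^+=O(1/a)$. In both cases
\begin{equation}\label{eq:Wlocal}
\E\Big(W_i(\Delta_i-3\varepsilon)-\frac{\log L}{a}\Big)^+=O(K).
\end{equation}
The ratio of $1/a$ to $2\gamma\sigma_i^2/\Delta_i^2$ does not depend on $K$ and tends to $1$ as $\eta\to0$. Hence \eqref{eq:split}, \eqref{eq:Wlocal} and the two bounds on $U(\varepsilon)$ give the upper bounds in probability and in mean.

\emph{Lower bounds.} Fix $i\ne*$ and put
\[
r=\lfloor(1-\eta)\log L\rfloor,\qquad m=\frac{2\gamma r(1-\eta)^2\sigma_i^2}{(\Delta_i+\varepsilon)^2}.
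\]
The range $[K,m]$ is covered by $O(\log\log L)$ dyadic blocks. On each block apply Lemma~\ref{lem:spread}, and Lemma~\ref{lem:tails}(a) with $x=\eta\sqrt{2\gamma r}$. With probability $1-o(1)$, at every time with $n_i(t)\le m$, at least $r^{-4}e^{-r}K$ agents have
\[
\hm^k_i(t)\ge\mu_i+(1-\eta)\sigma_i\sqrt{2\gamma r/m}=\mu_*+\varepsilon .
\]
Whichever option $j$ such an agent chooses, the choice is counted in $W_j(\varepsilon)$. If $n_i(T)\le m$, the first $L$ steps therefore contribute at least $(L-N)r^{-4}e^{-r}K\ge KL^{\eta/2}$ to $\sum_jW_j(\varepsilon)$. By \eqref{eq:W} with horizon $L$, their mean contribution is $O(K\log L)$. Markov's inequality gives $\P(n_i(T)\le m)\to0$.

Letting $\eta\to0$ proves the lower bound in probability, and hence the first lower bound on the mean. The second follows from Lemma~\ref{lem:abandon} with a constant $\delta$.
\end{proof}

We can now identify the best link probability.

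\begin{theorem}\label{thm:optimal}
Under \eqref{eq:local}, let $T=\lfloor K^\alpha\rfloor$ with $\alpha>0$ fixed, and let $K\to\infty$. Put $\gamma^*=\max\{1,\alpha\}$ and $p^*=1/(1+\gamma^*)$.

(a) Agents following Definition~\ref{def:rule} have
\[
\E R(T)=\begin{cases}
(\gamma/\gamma^*+o(1))\,\Gamma\log T,&p\le p^*,\\[2pt]
\Gamma\,T^{\,1-\gamma/\gamma^*+o(1)},&p>p^*.
\end{cases}
\]

(b) Let the rewards be Gaussian. Consider any central planner that knows $K$, $T$ and the $\sigma_i$, sees every reward, and has expected regret at most $\sqrt K\,T^{o(1)}$ for every fixed $(h_i)$ with a unique maximum. Then its expected regret is at least $(1-o(1))\Gamma\log T$ for every such $(h_i)$.

In particular, for Gaussian rewards the greedy group attains this bound if and only if $p=p^*$.
\end{theorem}

\begin{proof}
We have $L^{\gamma^*}\ge T$ and $\gamma^*\log L=(1+o(1))\log T$. Also $p\le p^*$ is equivalent to $\gamma\ge\gamma^*$. So (a) follows from Theorem~\ref{thm:local}.

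Part (b) is the usual change of measure \cite{LR}. Fix $i\ne*$ and $\eta>0$, and let $\P'$ be the law when $h_i$ is raised to $h_*+\eta$. Let $G=\{n_i(T)>KT/2\}$. The regret is at least $c\sqrt K\,T$ on $G$ in the first instance, and on $G^c$ in the second. Hence $\P(G)+\P'(G^c)\le T^{-1+o(1)}$. The Bretagnolle--Huber inequality and the divergence decomposition \cite[Thm.~14.2, Lemma~15.1]{LS} state that
\[
\P(G)+\P'(G^c)\ge\frac12\exp\left(-\E n_i(T)\,\frac{(\Delta_i+\eta/\sqrt K)^2}{2\sigma_i^2}\right).
\]
Solve for $\E n_i(T)$, multiply by $\Delta_i$, sum over $i$, and let $\eta\to0$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:local}, the regret of a typical run decreases with $p$ throughout $(0,1)$. The expected regret decreases only up to $p^*$. Beyond $p^*$ it is dominated by rare runs in which nearly all agents underestimate the best option together. If $p>p^*$ is known, the agents can restore optimality by keeping each received message with probability $p^*/p$, since the thinned links again satisfy the model of Section~\ref{sec:problem}.
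\end{remark}

\subsection{Comparison with Previous Work}\label{sec:compare}

Under \eqref{eq:local}, the bound stated in \cite{ML} for the complete graph has leading term $(4/p)\Gamma\big((\xi+1)\log T+\log K\big)$, where $\xi>1$. This exceeds $8\Gamma\log T$ for every $p$. The bound of \cite[Thm.~1]{MDLP} is larger than the centralized rate by a factor of order $(1-p)K+p$. Theorem~\ref{thm:optimal} gives $(1+o(1))\Gamma\log T$ at $p^*$, and shows that this constant cannot be improved. For fixed gaps, the centralized constant was attained in \cite{WPAJR} using a leader and reliable messages. Those algorithms remain effective as $T\to\infty$ with $K$ fixed. Theorem~\ref{thm:worst}(b) shows that the greedy rule does not.

For a single learner, the plain bootstrap can have linear regret, and the paper \cite{KSVWLG} repaired it with artificial rewards. The paper \cite{KhW} built upper confidence bounds from random subsamples. The analyses of ensemble sampling in \cite{LV,JAS} concern added perturbations whose scale is chosen by the learner, and they do not identify the leading constant of the regret. Here nothing is added to the data. The counterpart in our model of the question in \cite{EK} has a sharp answer: $K$ half-samples sustain the minimax rate up to $K^2$ steps, and the exact constant up to $K$ steps.

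\section{Discussion}\label{sec:discussion}

The paper \cite{ML} also interprets $p$ as the effort that a foraging animal puts into observing or signalling. Under that reading, Theorem~\ref{thm:optimal} says that a myopic group is best served by an intermediate effort. It matters, however, that different listeners miss different signals.

\begin{proposition}
Suppose instead that each message independently reaches everyone with probability $p\in(0,1]$, and nobody otherwise. Let $N=2$, $\sigma_1=\sigma_2=1$ and $\mu_1-\mu_2=K^{-1/2}$. For large $K$, with probability at least $c$, option $1$ is never chosen after step $1$. Thus $\E R(T)\ge c\sqrt K\,T$.
\end{proposition}

\begin{proof}
Let $y=\mu_2-b/\sqrt K$, where $b$ is a large constant. Consider the process in which everyone chooses option $2$ after step $1$. The sum of $(\text{reward}-y)$ over the delivered rewards of option $2$ is a random walk. Its steps have mean $pb\sqrt K$ and variance at most $2K$. By the H\'ajek--R\'enyi inequality, with probability at least $3/4$ it exceeds $s\sqrt K$ after $s$ steps, for all $s\ge1$. Independently, by the central limit theorem, the corresponding sum for option $1$ is below $-\sqrt K$ with probability at least $c$.

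By a sub-Gaussian union bound, with probability $1-o(1)$ no agent's own undelivered rewards lower the first sum by $s\sqrt K$ for any $s$, or raise the second by $\sqrt K$. On these events $\hm^k_1(t)<y<\hm^k_2(t)$ for all $k$ and $t$. The greedy process then coincides with the one considered.
\end{proof}

The upper bounds in Theorems~\ref{thm:worst} and~\ref{thm:local} extend to the total regret of any $K$ greedy agents that have the same closed neighborhood in a larger graph. To see this, let $n_i(t)$ count the samples taken in that neighborhood, and let the left side of \eqref{eq:split} count only the choices of the $K$ agents after step $N$. Inequality \eqref{eq:count} still holds for these agents. The proofs of Lemmas~\ref{lem:single}--\ref{lem:U} require of the other agents only that their choices depend on the past. In particular, the upper bounds cover the regular graphs obtained from any regular graph by replacing vertices with $K$-cliques and edges with complete bipartite graphs. We have not determined the regret on general $d$-regular graphs, where differences between neighborhoods are a second source of variety.

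\section{Conclusions}\label{sec:conclusion}

We analyzed greedy bandit agents that share their latest rewards over a complete graph with independent link failures. We proved that the failures spread the agents' estimates enough to replace an exploration bonus, and we determined the worst-case group regret up to logarithms. For small gaps we obtained the leading constant of the regret and a sharp transition in the link probability. At the transition, with Gaussian rewards, agents that never explore deliberately attain the Lai--Robbins bound of a central planner.

\begin{thebibliography}{99}
\bibitem{LS} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{LR} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Advances in Applied Mathematics}, vol.~6, 1985.
\bibitem{ACF} P. Auer, N. Cesa-Bianchi, and P. Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, 2002.
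\bibitem{BHSS} K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins, ``Bandit social learning: Exploration under myopic behavior,'' arXiv:2302.07425, 2023.
\bibitem{KJG} R. K. Kolla, K. Jagannathan, and A. Gopalan, ``Collaborative learning of stochastic bandits over a social network,'' \emph{IEEE/ACM Transactions on Networking}, vol.~26, 2018.
\bibitem{MKR} D. Mart\'inez-Rubio, V. Kanade, and P. Rebeschini, ``Decentralized cooperative stochastic bandits,'' in \emph{NeurIPS}, 2019.
\bibitem{WPAJR} P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, ``Optimal algorithms for multiplayer multi-armed bandits,'' in \emph{AISTATS}, 2020.
\bibitem{BLM} I. Barnea, T. Lancewicki, and Y. Mansour, ``Individual regret in cooperative stochastic multi-armed bandits,'' arXiv:2411.06501, 2024.
\bibitem{ML} U. Madhushani and N. E. Leonard, ``Distributed bandits: Probabilistic communication on $d$-regular graphs,'' arXiv:2011.07720, 2020.
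\bibitem{MDLP} U. Madhushani, A. Dubey, N. E. Leonard, and A. Pentland, ``One more step towards reality: Cooperative bandits with imperfect communication,'' arXiv:2111.12482, 2021.
\bibitem{BG} V. Bala and S. Goyal, ``Learning from neighbours,'' \emph{Review of Economic Studies}, vol.~65, 1998.
\bibitem{Z} K. J. S. Zollman, ``The communication structure of epistemic communities,'' \emph{Philosophy of Science}, vol.~74, 2007.
\bibitem{IMSW} N. Immorlica, J. Mao, A. Slivkins, and Z. S. Wu, ``Incentivizing exploration with selective data disclosure,'' arXiv:1811.06026, 2018.
\bibitem{H} J. A. Hartigan, ``Using subsample values as typical values,'' \emph{Journal of the American Statistical Association}, vol.~64, 1969.
\bibitem{EK} D. Eckles and M. Kaptein, ``Thompson sampling with the online bootstrap,'' arXiv:1410.4009, 2014.
\bibitem{SS} L. Saulis and V. A. Statulevi\v{c}ius, \emph{Limit Theorems for Large Deviations}. Kluwer, 1991.
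\bibitem{AG} S. Agrawal and N. Goyal, ``Further optimal regret bounds for Thompson sampling,'' in \emph{AISTATS}, 2013.
\bibitem{KW} X. Kuang and S. Wager, ``Weak signal asymptotics for sequentially randomized experiments,'' \emph{Management Science}, vol.~70, 2024.
\bibitem{KSVWLG} B. Kveton, C. Szepesv\'ari, S. Vaswani, Z. Wen, T. Lattimore, and M. Ghavamzadeh, ``Garbage in, reward out: Bootstrapping exploration in multi-armed bandits,'' in \emph{ICML}, 2019.
\bibitem{KhW} M. Moravej Khorasani and E. Weyer, ``Maximum average randomly sampled: A scale free and non-parametric algorithm for stochastic bandits,'' in \emph{NeurIPS}, 2023.
\bibitem{LV} X. Lu and B. Van Roy, ``Ensemble sampling,'' arXiv:1705.07347, 2017.
\bibitem{JAS} D. Janz, A. Akhavan, and C. Szepesv\'ari, ``Sharp analysis of linear ensemble sampling,'' arXiv:2602.08026, 2026.
\end{thebibliography}

\end{document}
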